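# The Exact Reach of First-Order Methods in Non-Convex Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex empirical risk minimization with $n$ Gaussian samples in dimension $d$, where $n/d\to\alpha$. The labels follow a noisy multi-index model, and the student has a bounded number of first-layer neurons. Message passing is predicted to attain the best performance available to efficient algorithms in this setting. Sharp lower bounds of this kind have required a stability assumption, which covers gradient methods only for short times.

We settle the question for all algorithms that access the data through matrix-vector products. We give a stochastic control problem of fixed dimension that describes which distributions of weights and pre-activations can be produced. A message passing algorithm approximates each of them with a constant number of products. With random labels it needs nothing else, and with planted labels it uses arbitrarily weak side information.

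Conversely, an algorithm making up to $cd$ adaptive products stays close to this set, except with probability $e^{-cd}$. The algorithm may be randomized, discontinuous and computationally unbounded. The linear order is optimal, since $d$ products reveal all the data.

## 1 Introduction

A basic aim of the theory of non-convex learning is to predict which solutions training can find, as opposed to which solutions exist. The two differ already for a single neuron with Gaussian inputs.

We address this aim when the number of samples is proportional to the dimension. Montanari and Zhou [16, 17] designed approximate message passing (AMP) algorithms for this regime and used them to predict an algorithmic threshold. For one neuron and unlabeled data, Huang, Sellke and Sun [13] found the exact threshold for algorithms that are Lipschitz functions of the data.

Gradient descent has a dimension-free Lipschitz constant when it runs for a bounded number of steps. The general bound on that constant grows exponentially with the number of steps. This leaves a natural question open: can a first-order method outperform message passing by running for $\sqrt d$ steps, or by making discontinuous decisions?

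We show that it cannot, unless it makes **a number of queries linear in the dimension**. The result covers planted labels, any fixed width, and discrete weights.

### 1.1 Statement of results

| Work | Algorithms ruled out | Gradient steps covered | Labels | Quantity |
|---|---|---|---|---|
| [5, 15] | Lipschitz first-order | $O(1)$ | Planted | Estimation error |
| [13] | Lipschitz | $O(1)$ | None | Law of the projections |
| This paper | All query algorithms | $cd$ | Planted or random | Laws of weights and pre-activations |

*Table 1: Sharp lower bounds for learning from Gaussian data.*

Let $X\in\mathbb R^{n\times d}$ be the data matrix. The learner sees the labels and may adaptively request products $Xv$ and $X^\top u$. It outputs first-layer weights $W\in\mathbb R^{d\times m}$. One gradient of an empirical risk

$$\frac1n\sum_{i=1}^n \ell\big(y_i,(XW/\sqrt d)_i\big)$$

costs $2m$ queries. The model therefore includes gradient descent, momentum, Adam, quasi-Newton methods and discretized Langevin dynamics.

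We summarize $W$ by its *profile*, which records the empirical laws of the weights and of the labeled pre-activations. The profile determines the limiting training and test losses. Section 2.2 defines a set $\mathcal A$ of *admissible* profiles that does not depend on $d$. Our results, stated in Theorems 2 and 5 and their corollaries, are as follows.

1. Every admissible profile can be approximated with $O(1)$ queries. For planted labels, the algorithm uses a hint about the teacher of arbitrarily small precision.

2. For every $\varepsilon>0$ there is $c>0$ such that **any algorithm** making $cd$ queries, with or without such a hint, satisfies
$$\Pr\big[\mathrm{dist}(\text{profile},\mathcal A)>\varepsilon\big]\le e^{-cd}.$$

3. The best training loss reachable with $o(d)$ queries is therefore the value of a stochastic control problem. For the symmetric binary perceptron, this gives a range of densities in which solutions exist and finding one takes $\Theta(d)$ queries.

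The main difficulty is that the usual analysis of first-order methods follows the iterates one at a time, and its errors compound. We avoid following them. We expand the output and the teacher in the orthonormal bases built by the queries. After $k$ queries this expansion has $O(k)$ coefficients, and fixing them approximately costs a factor $e^{o(d)}$ in probability. Once they are fixed, the law of the whole transcript is dominated by a law with independent rows. The evolution of a single row is the control problem.

### 1.2 Related work

**Message passing for optimization.** Incremental AMP and its description by stochastic control were developed for spin glasses [14, 7]. They were extended to the negative perceptron [8], projection pursuit [16], and risk minimization under multi-index models [17]. Our algorithm belongs to this family, and the idea of querying martingale increments comes from these works.

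**Lower bounds for stable algorithms.** The branching overlap gap property gives sharp thresholds for Lipschitz algorithms [12, 13]. Gamarnik, Kızıldağ, Perkins and Xu [11] rule out stable algorithms for the symmetric binary perceptron at densities of order $\kappa^2\log(1/\kappa)$. Query algorithms need not be stable, and our proof does not use overlap gaps. The bibliography of [20] announces a manuscript in preparation on query complexity in the binary perceptron. We have not seen it, and it may overlap with that special case of our results.

**Optimality of AMP for estimation.** Bayes AMP minimizes the estimation error among first-order methods with a bounded number of iterations [5, 15]. We use the orthogonalization of queries from [15]. Polynomials of degree $o(d)$ are treated for the spiked Wigner model in [10]. These results concern the recovery of a signal and do not determine the reachable training loss.

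**Matrix-vector lower bounds.** Adaptive lower bounds are known for eigenvector computation [19], linear regression [4] and control [6]. We use the fact that the unexplored block of a Gaussian matrix remains Gaussian [3, 2]. Chen and Hazan [6] apply this fact along linearly many arbitrary adaptive queries. Our reduction to independent rows is in the spirit of mean-field decompositions of low-complexity measures [9].

## 2 Setting and Background

Fix $\alpha,\tau>0$ and integers $r\ge0$ and $m\ge1$. Fix also a sub-Gaussian law $\rho$ on $\mathbb R^r$ and an arbitrary Markov kernel $\pi$ from $\mathbb R^r$ to $\mathbb R$.

**Assumption 1.** We have $n/d\to\alpha$. The matrices $X\in\mathbb R^{n\times d}$ and $\Xi\in\mathbb R^{n\times r}$ have i.i.d. $N(0,1)$ entries, the teacher $\Theta\in\mathbb R^{d\times r}$ has i.i.d. rows of law $\rho$, and the three are independent. The labels are drawn independently as

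$$y_i\sim\pi(\cdot\mid S_i),\qquad S=X\Theta/\sqrt d+\tau\,\Xi .$$

The case $r=0$ gives random labels. It includes the random perceptron and projection pursuit.

**Definition 1 (Query algorithm).** A $k$-query algorithm receives $y$ and a random seed, adaptively obtains at most $k$ products $Xv$ or $X^\top u$, and outputs $W\in\mathbb R^{d\times m}$. Its decisions are arbitrary measurable functions of what it has seen. A *hint of precision $\delta$* is an additional input $\delta\Theta+\sqrt\delta\,\Xi'$, where $\Xi'$ is an independent standard Gaussian matrix.

Hints serve to break symmetries. For example, if $\rho$ and $\pi$ are invariant under a change of sign, the data do not distinguish $\Theta$ from $-\Theta$. When $r=0$ the hint is empty.

**Definition 2 (Profile).** The profile of $W$ is $\Pi(W)=(\mu,\nu,\Omega)$. Here $\mu$ is the empirical law of the rows of $[y,\ XW/\sqrt d]$, $\nu$ is the empirical law of the rows of $[\Theta,\ W]$, and $\Omega=W^\top W/d$. The distance between two profiles is the sum of the two bounded-Lipschitz distances and the Frobenius distance.

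### 2.1 Notations

Let $p=r+m$. The matrices $J_0$ and $J_1$ extract the first $r$ and the last $m$ coordinates of $\mathbb R^p$. Put

$$\Gamma=\mathbb E_\rho\,\theta\theta^\top,\qquad K=\Gamma+\tau^2I,\qquad \bar\Theta=\Theta/\sqrt d .$$

We write $\|\cdot\|$ for the operator norm. The projections onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$. Error terms in matrix identities are measured in Frobenius norm. Constants may depend on the model and on the norm bound imposed on $W$.

### 2.2 The control problem

The control problem has two sides. One represents a typical sample, and the other a typical row of the weights. Processes and filtrations are indexed by rational $t\in[0,1]$.

**Definition 3 (Plan).** A plan has two *clocks* $Q_t$ and $R_t$. These are continuous nondecreasing paths of positive semidefinite $p\times p$ matrices, with $Q_0=R_0=0$ and $J_0Q_1J_0^\top\preceq\Gamma$. The plan also has the following two parts.

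*Sample side.* The process $b_t$ is centered Gaussian with $\mathbb E\,b_tb_{t'}^\top=Q_{t\wedge t'}$. Let $C=K-J_0Q_1J_0^\top$. Using independent noise, set

$$s=J_0b_1+N(0,C),\qquad y\sim\pi(\cdot\mid s),\qquad f=C^{-1}(s-J_0b_1).$$

The pair $(y,b_t)$ is adapted to a filtration $\mathcal F_t$. Given $(y,b_t)$, the field $\mathcal F_t$ is independent of $(s,(b_{t'})_{t'\ge t})$. The control is a vector $a\in L^2(\mathcal F_1;\mathbb R^m)$, and we put

$$A_t=\mathbb E[(\sqrt\alpha f,\ a)\mid\mathcal F_t].$$

*Weight side.* The process $\beta_t$ is centered Gaussian with $\mathbb E\,\beta_t\beta_{t'}^\top=R_{t\wedge t'}$, and is independent of $\theta\sim\rho$. The observation

$$o_t=R_tJ_0^\top\theta+\beta_t$$

is adapted to a filtration $\mathcal G_t$. Given $o_t$, the field $\mathcal G_t$ is independent of $(\theta,(o_{t'})_{t'\ge t})$. The control is a vector $w\in L^2(\mathcal G_1;\mathbb R^m)$, and we put

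$$M_t=\mathbb E[(\theta,\ w)\mid\mathcal G_t].$$

For all $t$, the two sides must satisfy

$$Q_t\preceq\mathbb E\,M_tM_t^\top,\qquad J_1Q_1J_1^\top=\mathbb E\,ww^\top,\tag{P1}$$

$$R_t\preceq\mathbb E\,A_tA_t^\top,\qquad J_1R_1J_1^\top=\mathbb E\,aa^\top,\tag{P2}$$

$$\mathbb E\,\beta_tw^\top=R_tJ_1^\top.\tag{P3}$$

**Definition 4 (Admissible profiles).** The profile of a plan is

$$\Big(\mathrm{Law}\big(y,\ J_1b_1+a/\sqrt\alpha\big),\ \ \mathrm{Law}(\theta,w),\ \ \mathbb E\,ww^\top\Big).$$

The set $\mathcal A$ is the closure of the set of profiles of plans.

We call the two conditional independence requirements *causality*. They allow extra randomness but no extra information. Constraints (P1) and (P2) say that each side receives Gaussian variance only as fast as the other side's martingale produces it. The pair $(y,J_1b_1)$ has the law of a fresh test point, so $a/\sqrt\alpha$ is the effect of fitting the training set.

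### 2.3 Gaussian conditioning

**Lemma 1** ([3, 2]; see also [6, Appendix D]). *Let $Y$ be a standard Gaussian matrix. Suppose products $Yv$ and $Y^\top u$ are revealed one at a time, and each query is a function of earlier answers and of randomness independent of $Y$. Let $V$ and $U$ be the spans of the right and left queries. Given that randomness and the answers, $P_U^\perp YP_V^\perp$ has the law of $P_U^\perp Y'P_V^\perp$, where $Y'$ is an independent copy of $Y$.*

The lemma follows by induction. For $v\perp V$, the Gaussian arrays $P_U^\perp Y'v$ and $P_U^\perp Y'P_{V+\mathbb Rv}^\perp$ are independent, and the same holds for left queries.

## 3 Algorithm and main theorem

Algorithm 1 runs one copy of the sample side for each sample, and one copy of the weight side for each row of $W$. Products with $X$ supply the Gaussian variables that each side needs. Bold letters denote matrices with one copy per row.

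> **Algorithm 1: Executing a plan (idealized form)**
>
> **Input:** a plan, and a hint of precision $\delta$.
>
> **Phase 1: Initialization.**
> 1. Choose rational times $0=t_0<\dots<t_L=1$ with $R_{t_l}-R_{t_{l-1}}\preceq\delta I$. Abbreviate the subscript $t_l$ to $l$.
> 2. Write $\Delta M_l$ and $\Delta A_l$ for the martingale increments, with $\Delta M_0=M_0$ and $\Delta A_0=A_0$.
> 3. Form $\mathbf x_{-1}\in\mathbb R^{d\times p}$ by appending $m$ columns of $N(0,\delta)$ entries to the hint.
>
> **Phase 2: Message passing.** For $l=0,\dots,L$:
> 1. In each weight row, obtain $o_l$ from $x_{-1},\dots,x_{l-1}$ by Lemma 3. Draw $M_l$ from its law in the plan given $(o_{\le l},M_{<l})$.
> 2. Let $\mathbf g_l$ be $X\Delta\mathbf M_l/\sqrt d$ minus a fixed linear function of $\Delta\mathbf A_{<l}$.
> 3. In each sample row, obtain $b_l$ from $g_0,\dots,g_l$ by Lemma 3. Draw $A_l$ from its law in the plan given $(y,b_{\le l},A_{<l})$.
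> 4. Let $\mathbf x_l$ be $X^\top\Delta\mathbf A_l/\sqrt n$ minus a fixed linear function of $\Delta\mathbf M_{\le l}$.
>
> **Output:** $W=\mathbf M_LJ_1^\top$.

Appendix A identifies the linear corrections and replaces the row-wise rules by Lipschitz approximations.

**Theorem 2.** *Under Assumption 1, let $\Pi\in\mathcal A$ and $\varepsilon,\delta>0$. There is an algorithm that uses a hint of precision $\delta$ and a number of queries independent of $d$, such that*

$$\Pr\big[\mathrm{dist}(\Pi(W),\Pi)\le\varepsilon\big]\to1 .$$

## 4 Analysis Outline

The analysis rests on two lemmas. Their proofs, and the proof of Theorem 2, are in Appendix A.

### 4.1 Releasing information on schedule

Constraints (P1) and (P2) are inequalities, so a side may receive Gaussian variance before its clock calls for it. The surplus can be stored.

**Lemma 3.** *Let $x_j\sim N(\Sigma_j\vartheta,\Sigma_j)$, $j=1,\dots,N$, be independent. Let $0=T_0\preceq T_1\preceq\dots\preceq T_N$ satisfy $T_j\preceq\Sigma_1+\dots+\Sigma_j$. There are linear functions $o_j$ of $x_1,\dots,x_j$ and of independent Gaussian seeds, not depending on $\vartheta$, with $o_0=0$ and the following properties.*

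- *The increments $o_j-o_{j-1}$ and the remainder $\sum_jx_j-o_N$ are independent.*
- *Each has law $N(\Sigma\vartheta,\Sigma)$, with $\Sigma=T_j-T_{j-1}$ for the increments and $\Sigma=\sum_j\Sigma_j-T_N$ for the remainder.*

In a plan the two sides evolve simultaneously, whereas an algorithm must alternate. The initial matrix $\mathbf x_{-1}$ gives the weight side a surplus of $\delta I$, which lets it move one step ahead.

### 4.2 Products with the data matrix

We use an $L^2$ form of state evolution [3, 2]. Consider a sample space and a weight space, each carrying a seed. Let $(u_j)$ and $(v_j)$ be finite orthonormal families in their respective $L^2$ spaces, interleaved in some order. Let $g(v_j)$, on the sample space, and $h(u_j)$, on the weight space, be standard Gaussians that are independent of each other and of the seeds.

Assume that each $u_j$ is a function of its seed and of those $g(v_l)$ for which $v_l$ precedes it. Assume the symmetric condition for each $v_j$. Extend $g$ and $h$ to linear isometries on the two spans. Their adjoints are

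$$g^*u=\sum_j\mathbb E[g(v_j)u]\,v_j,\qquad h^*v=\sum_j\mathbb E[h(u_j)v]\,u_j .$$

**Lemma 4.** *One can couple $X$ with $n$ i.i.d. copies of the sample space and $d$ i.i.d. copies of the weight space, with $X$ independent of the seeds, so that for all $v$ and $u$ in the two spans,*

$$\frac{X\mathbf v}{\sqrt d}=\boldsymbol{g(v)}+\frac{\boldsymbol{h^*v}}{\sqrt\alpha}+o_P(\sqrt d),\qquad \frac{X^\top\mathbf u}{\sqrt n}=\boldsymbol{h(u)}+\sqrt\alpha\,\boldsymbol{g^*u}+o_P(\sqrt d).$$

### 4.3 The output

We apply Lemma 4 to the martingale increments of the plan. Constraint (P1) gives $g(w)=J_1b_L$. Constraints (P2) and (P3) give $h^*w=a$ up to an $L^2$ error of $\sqrt{m\delta}$. The pre-activations are therefore close to $J_1b_L+a/\sqrt\alpha$.

## 5 Lower Bound on Query Algorithms

We now show that linearly many queries are needed to produce any other profile.

**Theorem 5.** *Under Assumption 1, for all $\varepsilon,B>0$ there is $c>0$ such that the following holds for large $d$. Every algorithm with at most $cd$ queries and a hint of precision at most $c$ satisfies*

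$$\Pr\big[\|W\|_F^2\le Bd\ \text{ and }\ \mathrm{dist}(\Pi(W),\mathcal A)>\varepsilon\big]\le e^{-cd}.$$

The theorem follows from a statement about sequences of algorithms.

**Proposition 6.** *Along any sequence of dimensions $d\to\infty$, consider algorithms with $o(d)$ queries and no hint. Let $\mathcal E_0$ be events, determined by $\Pi(W)$, that have probability $e^{-o(d)}$ and on which $\|W\|_F^2\le Bd$. Then along a subsequence there are outcomes in $\mathcal E_0$ whose profiles converge to a point of $\mathcal A$.*

*Proof.* The proof has four lemmas, which are proved in Appendix B.

**Information model.** Fix a seed for which $\mathcal E_0$ has at least its average probability. By adding queries and orthogonalizing, we may assume the following.

- There are $k=o(d)$ rounds, and round $j$ queries $Xv_j$ and then $X^\top u_j$.
- The matrices $V=[v_1,\dots,v_k]$ and $U=[u_1,\dots,u_k]$ have orthonormal columns.
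- The columns of $W$ lie in the range of $V$.

Let $V_j$ and $U_j$ be the spans after $j$ rounds. Define

$$\gamma_j=\bar\Theta^\top v_j,\qquad C_j=\tau^2I+\bar\Theta^\top P_{V_j}^\perp\bar\Theta,\qquad \sigma_j^2=1-\gamma_j^\top C_{j-1}^{-1}\gamma_j .$$

Then $C_j=C_{j-1}-\gamma_j\gamma_j^\top\succeq\tau^2I$, and $\sigma_j^2=\det C_j/\det C_{j-1}>0$.

Each answer is new only in the unexplored directions. We fill in the other directions using independent standard Gaussian vectors $\zeta_j$ and $\zeta_j'$. Recursively, set

$$g_j=P_{U_{j-1}}^\perp Xv_j+P_{U_{j-1}}(F_{j-1}\gamma_j+\sigma_j\zeta_j),\qquad F_j=\Big(S-\sum_{l\le j}g_l\gamma_l^\top\Big)C_j^{-1},$$

$$h_j=P_{V_j}^\perp X^\top u_j+P_{V_j}(\Theta\lambda_j+\zeta_j'),\qquad \lambda_j=F_j^\top u_j/\sqrt d .$$

Let $G$ and $H$ have columns $g_j$ and $h_j$. The actual answers are

$$Xv_j=P_{U_{j-1}}^\perp g_j+\sum_{l<j}\langle h_l,v_j\rangle u_l,\qquad X^\top u_j=P_{V_j}^\perp h_j+\sum_{l\le j}\langle g_l,u_j\rangle v_l.\tag{1}$$

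We may therefore regard each query as a function of $y$ and of the earlier columns of $G$ and $H$. The profile is a function of the *transcript* $(\Theta,S,y,G,H)$.

**Lemma 7.** *Given $\Theta,S,y$ and the earlier columns of $G$ and $H$,*

$$g_j\sim N(F_{j-1}\gamma_j,\ \sigma_j^2I_n),\qquad h_j\sim N(\Theta\lambda_j,\ \Sigma_j),$$

*where $\Sigma_j\preceq I_d$ and $\det\Sigma_j=\tau^{2r}/\det C_j$.*

**The coefficients.** Let $\gamma,\lambda\in\mathbb R^{k\times r}$ have rows $\gamma_j^\top$ and $\lambda_j^\top$. Define the $k\times p$ matrices

$$\Phi=\big[\gamma,\ \ V^\top W/\sqrt d\big],\qquad \Psi=\big[\lambda,\ \ (H-\Theta\lambda^\top)^\top W/d\big].$$

**Lemma 8.** *There is a transcript event $\mathcal E_1\subseteq\mathcal E_0$ of probability $e^{-o(d)}$ on which the following hold uniformly. We have $\bar\Theta^\top\bar\Theta=\Gamma+o(1)$. The norms $\|G\|$, $\|H\|$ and $\|S\|_F$ are $O(\sqrt d)$, and $\|\Phi\|_F$ and $\|\Psi\|_F$ are $O(1)$. Moreover,*

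$$XW/\sqrt d=(G\Phi+\sqrt d\,U\Psi)J_1^\top+o(\sqrt d),\qquad U^\top F_k=\sqrt d\,\lambda+o(\sqrt d).\tag{2}$$

**The decoupled model.** Take deterministic matrices $\bar\Phi$ and $\bar\Psi$, and let $\bar\gamma$ and $\bar\lambda$ be their first $r$ columns. Put $\bar C=K-\bar\gamma^\top\bar\gamma$. Define a law $\bar{\mathbb P}$ on transcripts in which all $n+d$ rows are independent, with

$$G_i\sim N(0,I_k),\qquad S_i=\bar\gamma^\top G_i+N(0,\bar C),\qquad y_i\sim\pi(\cdot\mid S_i)$$

for the samples, and

$$\Theta_i\sim\rho,\qquad H_i=\bar\lambda\,\Theta_i+N(0,I_k)$$

for the weights.

**Lemma 9.** *There are deterministic $\bar\Phi,\bar\Psi$ and a transcript event $\mathcal E\subseteq\mathcal E_1$ such that $\Phi=\bar\Phi+o(1)$ and $\Psi=\bar\Psi+o(1)$ on $\mathcal E$, and*

$$\Pr(\,\cdot\mid\mathcal E)\le e^{o(d)}\,\bar{\mathbb P}(\cdot).$$

Every concentration inequality that holds at an exponential rate under $\bar{\mathbb P}$ now applies to the algorithm. This lets us describe a typical row.

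**Lemma 10.** *Along a subsequence, there are outcomes in $\mathcal E$ whose profiles converge to a point of $\mathcal A$.*

Lemma 10 completes the proof of the proposition. ∎

*Proof of Theorem 5.* Suppose that no $c$ works for algorithms without hints. We then obtain a sequence as in Proposition 6 on which the profiles stay at distance more than $\varepsilon$ from $\mathcal A$. This is a contradiction.

Now allow a hint of precision $\delta$. Replacing it by $\sqrt\delta\,\Xi'$ gives a randomized algorithm without a hint. Under the second law, the likelihood ratio has second moment $(\mathbb E\,e^{\delta\|\theta\|^2})^d$, which is $e^{O(\delta d)}$ for small $\delta$. By Cauchy–Schwarz, every event satisfies

$$\Pr\nolimits_{\rm hint}(\cdot)\le e^{O(\delta d)}\,\Pr\nolimits_{\rm no\ hint}(\cdot)^{1/2}.\tag{3}$$

Decreasing $c$ finishes the proof. ∎

We record three consequences, proved in Appendix C. The first describes $\mathcal A$ without reference to hints.

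**Corollary 11.** *A profile is admissible if and only if some algorithm with $o(d)$ queries and no hint comes within $o(1)$ of it with probability $e^{-o(d)}$.*

**Corollary 12 (Optimal training loss).** *Let $\ell$ be bounded and Lipschitz, and require either $W^\top W=dI$ or $W\in\{\pm1\}^{d\times m}$. Let $\mathsf{ALG}$ be the infimum of $\int\ell\,d\mu$ over admissible $(\mu,\nu,\Omega)$ that obey the corresponding constraint:*

- *in the first case, $\Omega=I$;*
- *in the second case, $\Omega$ has unit diagonal and $w\in\{\pm1\}^m$ almost surely under $\nu$.*

*For every $\varepsilon>0$, training loss at most $\mathsf{ALG}+\varepsilon$ is reached with probability tending to one, using $O(1)$ queries and an arbitrarily weak hint. For some $c>0$, an algorithm with $cd$ queries and a hint of precision $c$ reaches $\mathsf{ALG}-\varepsilon$ with probability at most $e^{-cd}$.*

**Corollary 13 (Symmetric binary perceptron).** *There are absolute constants $\kappa_0,C_*>0$ with the following property. If $0<\kappa\le\kappa_0$ and $\alpha\ge C_*\kappa^2\log(1/\kappa)$, then for some $c>0$, an algorithm with $cd$ queries finds $W\in\{\pm1\}^d$ with $\|XW\|_\infty\le\kappa\sqrt d$ with probability at most $e^{-cd}$.*

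Such vectors exist with high probability when $\alpha<-1/\log_2\Pr(|N(0,1)|\le\kappa)$ [18, 1]. This bound has order $1/\log(1/\kappa)$. Between the two densities the query complexity is therefore $\Theta(d)$. In particular, the linear order in Theorem 5 cannot be improved.

## 6 Conclusion

We determined what query algorithms can achieve in non-convex risk minimization on Gaussian data. Every profile reachable with a sublinear number of queries is approximated by message passing with a constant number, given an arbitrarily weak hint in the planted case.

Some questions remain. For planted labels our proof needs $\tau>0$, although $\tau$ may be arbitrarily small. We have not shown that our control problem reduces to the particular variational formulas of [16, 17]. Finally, a full pass of single-sample SGD already uses linearly many queries, so it calls for a different model.

## A Proofs for Sections 3 and 4

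### A.1 Proof of Lemma 3

Suppose $x\sim N(\Sigma\vartheta,\Sigma)$ and $0\preceq\Sigma'\preceq\Sigma$. Using the pseudoinverse $\Sigma^+$ and independent noise, set

$$x'=\Sigma'\Sigma^+x+N(0,\ \Sigma'-\Sigma'\Sigma^+\Sigma').$$

Since $\Sigma'\Sigma^+\Sigma=\Sigma'$, we have $x'\sim N(\Sigma'\vartheta,\Sigma')$ and $\mathrm{Cov}(x',x)=\Sigma'$. Hence $x-x'$ is independent of $x'$ and has law $N((\Sigma-\Sigma')\vartheta,\Sigma-\Sigma')$.

Maintain a remainder, initially zero. At step $j$, add $x_j$ to it and split off an increment with $\Sigma'=T_j-T_{j-1}$. The split is possible because $T_j\preceq\Sigma_1+\dots+\Sigma_j$. By induction, the remainder is independent of all increments released so far. ∎

### A.2 Proof of Lemma 4

Draw the seeds independently of $X$, and process the variables in order. When $v_j$ is reached, the vector $\mathbf v_j$ is already determined. Orthonormalize it against the earlier right queries to obtain $\tilde v_j$. If it lies in their span, choose a new unit vector by a fixed rule. Let $U$ be the span of the earlier left queries, and define

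$$\boldsymbol{g(v_j)}=P_U^\perp X\tilde v_j+P_U\zeta$$

with a fresh standard Gaussian $\zeta$. Treat the $u_j$ symmetrically. By Lemma 1, each new vector is standard Gaussian given the past. The rows are thus i.i.d. copies of the two spaces.

By the law of large numbers, $\tilde v_j=\mathbf v_j/\sqrt d+o_P(1)$ and $\tilde u_l=\mathbf u_l/\sqrt n+o_P(1)$. As in (1),

$$X\tilde v_j=P_U^\perp\boldsymbol{g(v_j)}+\sum_{u_l\text{ before }v_j}\langle\boldsymbol{h(u_l)},\tilde v_j\rangle\,\tilde u_l .$$

Here $P_U\boldsymbol{g(v_j)}=O_P(1)$, and the inner product equals $\sqrt d\,(\mathbb E[h(u_l)v_j]+o_P(1))$. If $u_l$ comes after $v_j$, then $\mathbb E[h(u_l)v_j]=0$. Since $\|X\|=O(\sqrt d)$ with probability tending to one, the first identity follows. The second is symmetric. ∎

### A.3 Proof of Theorem 2

We may assume that $\Pi$ is the profile of a plan. By Lemma 3 a hint can be weakened, so we may take $\delta$ as small as needed. Use the grid of Algorithm 1, and put

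$$\Sigma^M_l=\mathbb E\,\Delta M_l\Delta M_l^\top,\qquad \Sigma^A_l=\mathbb E\,\Delta A_l\Delta A_l^\top,\qquad \Sigma^A_{-1}=\delta I .$$

**One weight row.** Take $\theta\sim\rho$ and independent $h_l\sim N(0,\Sigma_l^A)$ for $-1\le l\le L$. Set $x_l=\Sigma_l^AJ_0^\top\theta+h_l$. By (P2), for $l\ge1$,

$$R_l\preceq\delta I+R_{l-1}\preceq\sum_{j=-1}^{l-1}\Sigma_j^A .$$

Lemma 3 therefore produces $o_l$ from $x_{<l}$, with the law prescribed by the plan. Draw $M_l$ as in Algorithm 1. By causality and the chain rule, $(\theta,o_{\le L},M_{\le L})$ has the same law as in the plan. Put $w=J_1M_L$.

**One sample row.** Let $M_*=(\theta,w)-M_L$. Take independent $g_l\sim N(0,\Sigma^M_l)$, $g_*\sim N(0,\mathbb E\,M_*M_*^\top)$ and $\xi\sim N(0,I_r)$. Set

$$s=J_0\Big(g_*+\sum_lg_l\Big)+\tau\xi,\qquad y\sim\pi(\cdot\mid s).$$

By (P1), Lemma 3 with $\vartheta=0$ produces $b_l$ from $g_{\le l}$. The vector $s-J_0b_L$ is independent of $b_{\le L}$ and has covariance $C$. Draw $A_l$ as in Algorithm 1. Again, $(s,y,b_{\le L},A_{\le L})$ has the same law as in the plan. Put $a=J_1A_L$.

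**Coupling with the data.** Martingale increments are orthogonal. The coordinatewise assignments

$$g(\Delta M_l)=g_l,\qquad g(M_*)=g_*,\qquad h(\Delta A_l)=h_l\qquad(0\le l\le L)$$

therefore define linear isometries, and $s=g(\theta)+\tau\xi$. Apply Gram–Schmidt in the order

$$\theta,\ \Delta M_0,\ \Delta A_0,\ \Delta M_1,\ \Delta A_1,\ \dots$$

This gives the setting of Lemma 4. The seeds consist of $\theta$, $h_{-1}$, $\xi$, the label randomness, and the private randomness used for splitting and drawing. We identify the copies of $\theta$ with $\Theta$, and the copies of $J_0x_{-1}$ with the hint.

Since $\theta$ comes first, $\boldsymbol{g(\theta)}$ is a function of $(X,\Theta)$, and $X\bar\Theta=\boldsymbol{g(\theta)}+o_P(\sqrt d)$. Given $(X,\Theta)$, couple a standard Gaussian $\Xi_i$ with $\xi_i$ so as to maximize $\Pr(S_i=s_i)$, independently across rows. The failure probability in row $i$ is at most $\|(X\bar\Theta-\boldsymbol{g(\theta)})_i\|/\tau$. Use the same label randomness for $S_i$ and $s_i$. The data then satisfy Assumption 1, and the true labels agree with the copies of $y$ in all but $o_P(n)$ rows.

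**Computing the iterates.** Call an $L^2$ variable *computable* if, for every $\eta>0$, some algorithm with a bounded number of queries approximates its vector of copies to within $\eta\sqrt d$, with probability tending to one. There are three closure properties.

1. Computable variables form a closed subspace of $L^2$, by the law of large numbers.
2. Bounded Lipschitz functions of computable variables, private randomness and, on the sample side, $y$ are computable. By density, so are all square-integrable measurable functions of them.
3. If $v$ is computable and lies in the domain of $g$, then $g(v)+h^*v/\sqrt\alpha$ is computable. This follows from Lemma 4 and $\|X\|=O(\sqrt d)$. The same holds for $h(u)+\sqrt\alpha\,g^*u$.

Suppose that $x_{<l}$ and all variables from earlier rounds are computable. This holds for $l=0$. Then $\Delta M_l$ is computable. Since $h^*\Delta M_l$ is linear in $\Delta A_{<l}$, the variable $g_l$ is computable. Hence so are $b_l$ and $\Delta A_l$.

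It remains to compute $x_l$. Let $u$ be a coordinate of $\Delta A_l$. We claim that

$$g^*u-\theta^\top\mathbb E[fu]\in\mathrm{span}(\Delta M_{\le l}).\tag{4}$$

The left side lies in $\mathrm{span}(\theta,\Delta M_{\le l})$. Take any $v$ in this span that is orthogonal to $\Delta M_{\le l}$. The Gaussian variable $g(v)-\mathbb E[v\theta^\top]\xi/\tau$ is uncorrelated with $g_{\le l}$ and $s$, so it is independent of $u$. Likewise, $\xi/\tau-f$ is uncorrelated with $b_{\le L}$ and $s$, so it is independent of $u$. Therefore

$$\mathbb E[v\,g^*u]=\mathbb E[g(v)u]=\mathbb E[v\theta^\top]\,\mathbb E[\xi u]/\tau=\mathbb E[v\theta^\top]\,\mathbb E[fu],$$

which proves (4).

The martingale property gives $\sqrt\alpha\,\mathbb E[\Delta A_lf^\top]=\Sigma_l^AJ_0^\top$. By (4) and the third closure property, $h_l+\Sigma_l^AJ_0^\top\theta=x_l$ is computable. By induction, $w$ is computable.

**The profile.** By Lemma 4, the rows of $X\mathbf w/\sqrt d$ approximate copies of $g(w)+h^*w/\sqrt\alpha$. The remainder $\sum_lg_l-b_L$ has covariance $\mathbb E\,M_LM_L^\top-Q_L$. Its lower right block vanishes by (P1), so $g(w)=J_1b_L$.

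The variables $h_l$ and $\beta_l=o_l-R_lJ_0^\top\theta$ are jointly Gaussian and independent of $\theta$. The vector $w$ is a function of $\theta$, $\beta_{\le L}$ and independent randomness. By (P3), $w-J_1\beta_L$ is orthogonal to every $\beta_j$. It is thus orthogonal to $\mathbb E[h_l\mid\beta_{\le L}]$, and hence to $h_l$. This gives $h^*w=h^*(J_1\beta_L)$.

Now write

$$\beta_L=h_{-1}+h(A_L)-e,$$

where $e$ is the noise in the remainder of Lemma 3. Its covariance is $\delta I+\mathbb E\,A_LA_L^\top-R_L$, so (P2) gives $\mathbb E\|J_1e\|^2=m\delta$. Since $h^*h_{-1}=0$ and $h^*$ is a contraction,

$$\|h^*w-a\|_{L^2}\le\sqrt{m\delta}.$$

Take $\delta$ small and output a sufficiently accurate approximation of $\mathbf w$. The law of large numbers completes the proof. ∎

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 7

Apply Lemma 1 to $Y=[X,\Xi]$. Regard the columns of $\binom{\bar\Theta}{\tau I}$ as the first right queries. Their answers form $S$. Pad each $v_j$ with zeros. Given $\Theta$ and $S$, the product $X^\top u$ determines $Y^\top u$, because $\tau\Xi=S-X\bar\Theta$.

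After $j$ right queries of the algorithm, the explored right space is the orthogonal sum of $V_j$ and the range of

$$Z_j=\binom{P_{V_j}^\perp\bar\Theta}{\tau I}.$$

We have $Z_j^\top Z_j=C_j$ and $YZ_j=S-\sum_{l\le j}Xv_l\gamma_l^\top$. Thus $YZ_j$ and $F_jC_j$ have the same projection onto $U_{j-1}^\perp$.

The projection of $v_j$ onto the previously explored right space is $Z_{j-1}C_{j-1}^{-1}\gamma_j$. Its remaining component has squared norm $\sigma_j^2$. By Lemma 1,

$$P_{U_{j-1}}^\perp Xv_j\sim N\big(P_{U_{j-1}}^\perp F_{j-1}\gamma_j,\ \sigma_j^2P_{U_{j-1}}^\perp\big).$$

Adding the independent component in $U_{j-1}$ gives the law of $g_j$.

Similarly, $P_{V_j}^\perp Y^\top u_j$ equals $Z_jF_j^\top u_j$ plus a standard Gaussian on the unexplored right space. Keep its first $d$ coordinates and add the independent component in $V_j$. The result has mean $\Theta\lambda_j$ and covariance

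$$\Sigma_j=I-P_{V_j}^\perp\bar\Theta\,C_j^{-1}\bar\Theta^\top P_{V_j}^\perp .$$

Sylvester's identity gives $\det\Sigma_j=\det(\tau^2C_j^{-1})$. ∎

### B.2 Proof of Lemma 8

Let $N$ and $N'$ have columns $N_j=(g_j-F_{j-1}\gamma_j)/\sigma_j$ and $N_j'=h_j-\Theta\lambda_j$. Define the $k\times k$ matrices

$$T_{jl}=\langle u_j,N_l\rangle\mathbf 1_{j<l},\qquad T'_{jl}=\langle N'_j,v_l\rangle\mathbf 1_{l\le j}.$$

Let $Y$ be any of these four matrices, of size $n_1\times n_2$. By Lemma 7 and successive conditioning, $x^\top Yx'$ is sub-Gaussian with variance proxy $1$ for fixed unit vectors $x$ and $x'$. A net argument gives

$$\Pr(\|Y\|>2z)\le2\cdot9^{n_1+n_2}e^{-z^2/2}.$$

Hence, for each fixed $\varepsilon'\in(0,1)$, the following hold except with probability $e^{-\Omega(d)}$:

$$\|N\|,\|N'\|,\|S\|_F=O(\sqrt d),\qquad \|T\|,\|T'\|\le\varepsilon'\sqrt d,\qquad \|\bar\Theta^\top\bar\Theta-\Gamma\|\le\varepsilon'.$$

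Let $\varepsilon'$ tend to zero slowly enough that the failure probability is at most $\Pr(\mathcal E_0)/2$. Intersect with $\mathcal E_0$ to obtain $\mathcal E_1$, and work on this event.

Orthonormality gives $\|\Phi\|_F=O(1)$. From $C_j=C_{j-1}-\gamma_j\gamma_j^\top$ we obtain

$$F_j=F_{j-1}-N_j\eta_j^\top,\qquad \eta_j=\sigma_jC_j^{-1}\gamma_j.\tag{5}$$

The matrix $\eta$ with rows $\eta_j^\top$ has $\|\eta\|_F=O(1)$. Thus $\max_j\|F_j\|_F=O(\sqrt d)$, and

$$\|G\|\le\|N\|+\|\gamma\|_F\max_j\|F_j\|=O(\sqrt d).$$

Equation (5) also gives $U^\top F_k=\sqrt d\,\lambda-T\eta$, which is the second identity in (2). It follows that $\|\lambda\|_F=O(1)$, $\|H\|=O(\sqrt d)$ and $\|\Psi\|_F=O(1)$.

Let $D$ be upper triangular, with $D_{ll}=\sigma_l$ and $D_{jl}=-\eta_j^\top\gamma_l$ for $j<l$. Then $\|D\|\le1+\|\eta\|_F\|\gamma\|_F=O(1)$. For $j<l$, equation (5) and the definition of $N'_j$ give

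$$\langle u_j,g_l\rangle=\sqrt d\,\lambda_j^\top\gamma_l+(TD)_{jl},\qquad \langle h_j,v_l\rangle=\sqrt d\,\lambda_j^\top\gamma_l+\langle N'_j,v_l\rangle .$$

The terms $\sqrt d\,\lambda_j^\top\gamma_l$ cancel in (1), leaving

$$XV=G+U\big(N'^\top V-T'-TD\big).$$

Multiplying on the right by $V^\top W/\sqrt d$ gives the first identity in (2). ∎

### B.3 Proof of Lemma 9

On $\mathcal E_1$, the pair $(\Phi,\Psi)$ lies in a ball of radius $O(1)$ in $\mathbb R^{2kp}$. This ball is covered by $(O(d/k))^{2kp}=e^{o(d)}$ sets of diameter $k/d$. One of them defines an event $\mathcal E\subseteq\mathcal E_1$ of probability $e^{-o(d)}$. Let $(\bar\Phi,\bar\Psi)$ be a value attained on $\mathcal E$. Then $C_k=\bar C+o(1)$ on $\mathcal E$, and $\bar C\succeq\tau^2I/2$ for large $d$.

Write $\mathcal N_C$ for the density of a matrix with i.i.d. $N(0,C)$ rows, and $\mathcal N$ for the standard Gaussian density. For $x\in\mathbb R^r$ and $z\in\mathbb R$,

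$$\mathcal N_{C_{j-1}}(x)\ \mathcal N_{\sigma_j^2}\big(z-\gamma_j^\top C_{j-1}^{-1}x\big)=\mathcal N(z)\ \mathcal N_{C_j}(x-\gamma_jz).$$

Indeed, both sides are the joint density of $z\sim N(0,1)$ and $x=\gamma_jz+N(0,C_j)$. The identity is pointwise, so it also applies when $\gamma_j$ depends on the transcript.

Take densities with respect to $\rho^{\otimes d}(d\Theta)\,dS\,\pi^{\otimes n}(dy\mid S)\,dG\,dH$. Given $\Theta$, the density of $S$ is $\mathcal N_{C_0}(S)$. Multiply it by the conditional densities of Lemma 7, and apply the identity to each row for $j=1,\dots,k$. The product telescopes. Using $\Sigma_j\preceq I$ and the formula for $\det\Sigma_j$, the true density on $\mathcal E$ is at most

$$e^{O(k)}\ \mathcal N(G)\ \mathcal N_{C_k}(S-G\gamma)\ \mathcal N(H-\Theta\lambda^\top).$$

The density of $\bar{\mathbb P}$ is

$$\mathcal N(G)\ \mathcal N_{\bar C}(S-G\bar\gamma)\ \mathcal N(H-\Theta\bar\lambda^\top).$$

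The middle factors have ratio $e^{o(d)}$, because $C_k-\bar C=o(1)$, $\|G(\gamma-\bar\gamma)\|_F=o(\sqrt d)$ and $\|S-G\gamma\|_F=O(\sqrt d)$. The logarithm of the ratio of the last factors is

$$\langle H^\top\Theta,\ \lambda-\bar\lambda\rangle-\tfrac12\big(\|\Theta\lambda^\top\|_F^2-\|\Theta\bar\lambda^\top\|_F^2\big)=o(d).$$

Dividing by $\Pr(\mathcal E)$ proves the lemma. ∎

### B.4 Proof of Lemma 10

**Continuous time.** Under both laws, attach an independent vector of Brownian bridges to each of $g_1,h_1,\dots,g_k,h_k$. The domination in Lemma 9 persists. Reveal the answers in order, with $g_j$ revealed along the path $\omega\mapsto\omega g_j+\mathrm{bridge}(\omega)$ for $\omega\in[0,1]$, and likewise for $h_j$.

At time $t$, let $g_j(t)$ and $h_j(t)$ be the current values, and let $\omega_j(t)$ and $\omega'_j(t)$ be the revealed fractions. Write $\phi_j^\top$ and $\psi_j^\top$ for the rows of $\bar\Phi$ and $\bar\Psi$. Define

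$$Q_t=\sum_j\omega_j(t)\phi_j\phi_j^\top,\qquad \mathbf b_t=\sum_jg_j(t)\phi_j^\top,\qquad \hat W_t=\sqrt d\sum_{\omega_j(t)>0}v_j\phi_j^\top,$$

$$R_t=\sum_j\omega'_j(t)\psi_j\psi_j^\top,\qquad \mathbf o_t=\sum_jh_j(t)\psi_j^\top,\qquad \hat A_t=\sqrt n\sum_{\omega'_j(t)>0}u_j\psi_j^\top.$$

Parametrize $t\in[0,1]$ proportionally to $\operatorname{tr}Q_t+\operatorname{tr}R_t+\sum_j(\omega_j+\omega'_j)/2k$. The clocks are then deterministic and uniformly Lipschitz. Pass to a subsequence on which they converge uniformly. Since $\gamma^\top\gamma\preceq\bar\Theta^\top\bar\Theta$, the limit satisfies $J_0Q_1J_0^\top\preceq\Gamma$.

Let $\mathcal H_t$ be generated by $y$ and the paths revealed up to time $t$. A query is determined before its answer starts to be revealed, so $\hat W_t$ and $\hat A_t$ are $\mathcal H_t$-measurable. Under $\bar{\mathbb P}$, the rows of $(S,y,\mathbf b)$ and of $(\Theta,\mathbf o)$ are i.i.d., with the laws given in Definition 3 for the current clocks. Define $\mathbf f$ and $\boldsymbol\beta_t$ row by row as in that definition.

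**Choosing outcomes.** We treat both sides together.

- The *hidden variable* $x$ is $s$ on the sample side and $\theta$ on the weight side.
- The *state* at time $t$ is $(y,b_t)$ or $o_t$, respectively.
- The *past* at time $t$ consists of the states and the rows of $\hat A_{t'}$ or $\hat W_{t'}$, at rational times $t'\le t$.

Write $\langle\cdot\rangle$ for an average over rows. Let $\chi$ and $\chi'$ be bounded continuous functions of finitely many variables. Under $\bar{\mathbb P}$, each of the following holds up to any fixed error, except with probability $e^{-\Omega(d)}$.

(a) Row averages of such functions of $(s,y,b)$ or $(\theta,o)$ equal their expectations. So do the empirical second moments of $f$ and $\beta_t$.

(b) Let $\chi$ depend on values of $b$ or $o$ after time $t$, and let $\chi'$ depend on $x$ and the past. Then
$$\big\langle\chi'\cdot\big(\chi-\mathbb E[\chi\mid x,\text{state}]\big)\big\rangle=0 .$$

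(c) Let $\chi'$ depend on the past only. Then
$$\big\langle(\chi(x)-\chi')^2\big\rangle\ge\mathbb E\,\mathrm{Var}(\chi(x)\mid\text{state}).$$

Statement (a) is concentration for independent rows. For (b), condition on $\mathcal H_t$ and on all hidden variables. The values of $\chi'$ are then fixed and the futures of the rows are independent, so Hoeffding's inequality applies.

For (c), condition on $\mathcal H_t$. The hidden variables are then independent, and the law of each depends only on the state of its row. The conditional mean of $(\chi(x)-\chi')^2$ is at least the conditional variance of $\chi(x)$. Apply Hoeffding's inequality conditionally, and then once more to these i.i.d. variances.

By Lemma 9, statements (a)–(c) hold with probability tending to one given $\mathcal E$. The bridges remain independent of $W$ given $\mathcal E$. So we also have, in probability:

(d) At each rational time, the bridge in progress satisfies $\mathrm{bridge}^\top W/d\to0$.

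Fix a countable family of test functions whose bounded pointwise limits include all bounded continuous functions. By a diagonal argument, choose outcomes in $\mathcal E$ along which (a)–(d) hold asymptotically for this family and all rational times. The rows of $W$, $XW/\sqrt d$, $\hat W_t$ and $\hat A_t$ have bounded empirical second moments. Along a subsequence, the joint empirical laws on both sides and the relevant Gram matrices therefore converge.

In the limit, let $\mathcal F_t$ and $\mathcal G_t$ be generated by the past. Let $w$ and $a$ be the limits of the rows of $\hat W_1J_1^\top$ and $\hat A_1J_1^\top$. By (a), the variables $(s,y,b)$ and $(\theta,o)$ have the laws required of a plan. We have $W=\hat W_1J_1^\top+o(\sqrt d)$. Together with (2), this shows that the profiles converge to

$$\big(\mathrm{Law}(y,J_1b_1+a/\sqrt\alpha),\ \ \mathrm{Law}(\theta,w),\ \ J_1Q_1J_1^\top\big).\tag{6}$$

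**Causality.** Given $x$ and the state, the future is Gaussian. Its mean and covariance are continuous in $x$, in the current value of $b$ or $o$, and in the clocks. On the sample side this uses $K-J_0Q_tJ_0^\top\succeq\tau^2I/2$. Hence (b) passes to the limit, and the past is independent of the future given $x$ and the state.

As an observation of $x$, the current value of $b$ or $o$ is equivalent to $\Lambda^{1/2}x+N(0,I)$. The precision is

$$\Lambda=(K-J_0Q_tJ_0^\top)^{-1}-K^{-1}\qquad\text{or}\qquad\Lambda=J_0R_tJ_0^\top,$$

respectively. The joint law of this observation with $x$, and with $y$ on the sample side, is continuous in $\Lambda$ in total variation. Since $\chi$ is bounded, the right side of (c) converges to its value for the limiting clocks.

In the limit, therefore, no function of the past predicts $\chi(x)$ better in $L^2$ than the state does. Thus $x$ is independent of the past given the state. The two conditional independence statements together give causality.

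**The constraints.** Put $\hat W=[\Theta,W]$ and $\hat A=[\sqrt\alpha\,\mathbf f,\ \hat A_1J_1^\top]$. On $\mathcal E$ we have $\mathbf f=F_k+o(\sqrt d)$. By (2) and Lemma 9,

$$V^\top\hat W/\sqrt d=\bar\Phi+o(1),\qquad U^\top\hat A/\sqrt n=\bar\Psi+o(1).$$

Let $Q_\infty=\lim\hat W^\top\hat W/d$. Orthonormality of the queries gives

$$\tfrac1d(\hat W-\hat W_t)^\top(\hat W-\hat W_t)\preceq Q_\infty-Q_t+o(1).$$

Write $\hat w=(\theta,w)$. Conditional expectation minimizes the error covariance, so Fatou's lemma yields

$$\mathbb E\,\hat w\hat w^\top-\mathbb E\,M_tM_t^\top\preceq Q_\infty-Q_t .$$

By Fatou's lemma again, $Q_\infty-\mathbb E\,\hat w\hat w^\top$ is positive semidefinite. Its upper left block is $\Gamma-\Gamma=0$. It therefore equals $J_1^\top D_wJ_1$ for some $D_w\succeq0$. Consequently,

$$Q_t\preceq\mathbb E\,M_tM_t^\top+J_1^\top D_wJ_1,\qquad J_1Q_1J_1^\top=\mathbb E\,ww^\top+D_w .$$

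The same argument applies to $\hat A$, whose upper left Gram block converges to $\alpha\,\mathbb E ff^\top$ by (a). For some $D_a\succeq0$,

$$R_t\preceq\mathbb E\,A_tA_t^\top+J_1^\top D_aJ_1,\qquad J_1R_1J_1^\top=\mathbb E\,aa^\top+D_a .$$

Next, $(H-\Theta\bar\lambda^\top)^\top W/d=\bar\Psi J_1^\top+o(1)$ on $\mathcal E$. Together with (d), this gives

$$\tfrac1d\boldsymbol\beta_t^\top W=\sum_j\omega'_j(t)\,\psi_j\psi_j^\top J_1^\top+o(1)\ \longrightarrow\ R_tJ_1^\top .$$

By (a), $\|\beta_t\|^2$ is uniformly integrable under the empirical laws. The rows of $W$ are bounded in $L^2$. The cross moments therefore converge, and (P3) follows.

**Removing the deficits.** Fix $\varepsilon'>0$. Add to $w$ an independent centered vector that has covariance $D_w$ and vanishes with probability at least $1-\varepsilon'$. Include this vector in every $\mathcal G_t$. Modify $a$ and $\mathcal F_t$ in the same way, using $D_a$.

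Causality and (P3) are unchanged, and (P1) and (P2) now hold. We have obtained a plan whose profile is within $O(\varepsilon')$ of (6). Hence (6) lies in $\mathcal A$. ∎

## C Proofs of the Corollaries

**Proof of Corollary 11.** If such an algorithm exists, the profile is admissible by Proposition 6. Conversely, let $\Pi\in\mathcal A$. By Theorem 2 and (3), for all small $\varepsilon$ and $\delta$, some algorithm with $O(1)$ queries and no hint comes within $\varepsilon$ of $\Pi$ with probability at least $e^{-O(\delta d)}/4$. Let $\varepsilon$ and $\delta$ tend to zero slowly enough that the number of queries is $o(d)$. ∎

**Proof of Corollary 12.** Both constraints are closed conditions on profiles, and $\int\ell\,d\mu$ is continuous. If the lower bound failed without hints, Proposition 6 would give an admissible profile that obeys the constraint and has loss at most $\mathsf{ALG}-\varepsilon$. This contradicts the definition of $\mathsf{ALG}$. Inequality (3) extends the bound to hints.

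For the upper bound, apply Theorem 2 with accuracy $\eta$ to a nearly optimal profile. In the first case, replace $W$ by $W(W^\top W/d)^{-1/2}$. In the second case, take signs and use

$$(z-\operatorname{sign}z)^2\le z^2+1-2\min(|z|,1).$$

Either operation moves $W$ by $O(\sqrt{\eta d})$ in Frobenius norm. Since $\|X\|=O(\sqrt d)$ with high probability, the training loss changes by $O(\sqrt\eta)$. ∎

**Proof of Corollary 13.** Here $r=0$ and $m=1$. Causality then says that future increments of $b$ and $\beta$ are independent of $\mathcal F_t$ and $\mathcal G_t$, respectively.

Suppose the conclusion fails. By Proposition 6, there is an admissible profile with $|z|\le\kappa$, $w\in\{\pm1\}$ and $\Omega=1$, where $z$ denotes the pre-activation. Hence there is a plan in which $z=b_1+a/\sqrt\alpha$ and $w$ satisfy

$$\Pr(|z|\le2\kappa)\ge0.9,\qquad \|w-\operatorname{sign}w\|_{L^2}\le\kappa^2,\qquad Q_1\ge\tfrac12 .$$

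For small $\kappa$, choose a rational $t$ with $36\kappa^2\le Q_1-Q_t\le49\kappa^2$. Put $\varrho=R_1-R_t$.

On the sample side, (P2) gives $\mathbb E(a-A_t)^2\le\varrho$. Given $\mathcal F_t$, the variable $b_1+A_t/\sqrt\alpha$ is Gaussian with variance at least $36\kappa^2$. Therefore

$$0.9\le\Pr\big(|b_1+A_t/\sqrt\alpha|\le3\kappa\big)+\Pr\big(|a-A_t|>\kappa\sqrt\alpha\big)\le0.4+\frac{\varrho}{\alpha\kappa^2}.$$

This gives $\alpha\le2\varrho/\kappa^2$.

On the weight side, (P1) gives $\mathbb E(w-M_t)^2\le49\kappa^2$. The event $\mathcal D=\{\operatorname{sign}w\ne\operatorname{sign}M_t\}$ thus satisfies

$$\Pr(\mathcal D)\le\mathbb E(\operatorname{sign}w-M_t)^2\le64\kappa^2 .$$

The variable $\zeta=(\beta_1-\beta_t)/\sqrt\varrho$ is standard Gaussian and independent of $\mathcal G_t$. By (P3),

$$\sqrt\varrho=\mathbb E\big[(w-\operatorname{sign}M_t)\,\zeta\big]\le\kappa^2+2\,\mathbb E\big[|\zeta|\mathbf 1_{\mathcal D}\big]=O\Big(\kappa^2\sqrt{\log(1/\kappa)}\Big).$$

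The last step splits the expectation at $|\zeta|=2\sqrt{\log(1/\kappa)}$. Combining the two sides gives $\alpha=O(\kappa^2\log(1/\kappa))$ with an absolute constant. This is a contradiction when $C_*$ is large. ∎
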